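# ON BARRIER OPTIMALITY FUNCTIONS AND A CRITICAL DIMENSION FOR OUTER APPROXIMATIONS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study outer approximations algorithms for smooth nonconvex semi-infinite programs in which each subproblem is treated by a barrier function and at most one violated constraint is added per iteration. Assuming bounded iterates and the Mangasarian–Fromovitz condition, we determine the barriers for which all accumulation points are stationary, however slowly the barrier parameter decreases to zero. The logarithmic barrier has this property on all problems with $n$ variables and a $p$-dimensional cube of constraints if and only if $n\le 3$ or $p\le 2$. In $\mathbb R^4$ it can fail even when every subproblem is solved globally. Constraint dropping restores convergence. We find the sharp relation between the dropping threshold and the barrier parameter when both are powers of the iteration number.

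## 1. Introduction

Outer approximations algorithms descend from the cutting plane methods of Cheney and Goldstein [1] and Kelley [2]. They solve

$$P_\Omega:\quad \min\{f(x)\mid \phi(x,\omega)\le 0,\ \omega\in\Omega\},\qquad x\in\mathbb R^n,\quad \Omega=[0,1]^p,\tag{1}$$

by replacing $\Omega$ with a finite set $\Omega_i$, solving the smaller problem, and adding a constraint which its solution violates. Topkis [3] and Eaves and Zangwill [4] showed that some constraints can later be discarded.

Gonzaga and Polak [5] gave dropping schemes under which every accumulation point is stationary, although the subproblems are solved only until an optimality function is small. They verified their hypotheses for methods of feasible directions and, under a further assumption, for exterior penalties with an arbitrary parameter sequence $s_i\to0$. Recent work treats exact penalties and nonsmooth data [6].

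We ask whether an *interior* penalty can be used with the same freedom. Given a barrier $B$, such as $B(t)=-\log t$, let

$$F_i(x)=f(x)+s_i\sum_{\omega\in\Omega_i}B(-\phi(x,\omega)),\qquad \theta^i_{\Omega_i}(x)=-\|\nabla F_i(x)\|.\tag{2}$$

The theory in [5] does not apply to (2). Its weakest requirement, Assumption 2 there, is that for arbitrary finite sets $\Omega_i$, a feasible limit of points $x_i$ with $\theta^i_{\Omega_i}(x_i)\to0$ be stationary. To violate it, take $f=x^1$, $\phi=-1-x^1-\omega^1$ and $x_i=0$, and let $\Omega_i$ consist of $\lceil 1/(s_i|B'(1)|)\rceil$ points with $\omega^1\le s_i$.

The trouble is that $s_i|\Omega_i|$ need not tend to zero. One can force it to do so by tying $s_i$ to the number of constraints. However, an algorithm does not produce arbitrary sets. Many constraints make a strong barrier, a strong barrier keeps the iterates feasible, and feasible iterates generate no constraints. We show that whether this feedback suffices depends on

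$$d=\min\{p,\ n-1\}.$$

Our results assume that $f$ is $C^1$, that $\phi$ is $C^2$, that the Mangasarian–Fromovitz condition holds, that the iterates are bounded, and that $s_i$ decreases to zero. They are as follows.

(i) All accumulation points are stationary, for every such problem and all parameter sequences, if and only if

$$\int_0^1 |B'(t)|\,t^{d/2-1}\,dt=\infty\tag{3}$$

(Theorems 1 and 3). Every barrier satisfies (3) when $d\le2$. The logarithmic barrier satisfies it only then. The inverse barrier $1/t$ satisfies it exactly when $d\le4$.

(ii) Suppose that (3) fails and that the most violated constraint is computed exactly. Discarding each new constraint whose violation is at most $\varepsilon_i$, where $\varepsilon_i\downarrow0$, restores convergence if $s_i=o(\varepsilon_i^{d/2})$. The exponent is sharp (Theorems 2 and 3).

(iii) The failure of the logarithmic barrier persists under exact minimization (Theorems 4 and 5). We give a quadratic problem on the unit ball of $\mathbb R^4$, with a unique nondegenerate solution, for which the global minimizers of the $F_i$ accumulate at every point of the unit sphere.

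The closest algorithms known to us are the logarithmic barrier cutting plane method of den Hertog, Kaliski, Roos and Terlaky [7] and its successors [8,9]. These concern convex problems, and for linear problems [8,9] give complexity bounds in every dimension. The effect of a prescribed fine discretization on interior point methods was studied by Todd [10].

The distinction between two and three dimensions is familiar in maximum entropy spectral estimation [11], [12, Corollary 2.3]. There a logarithmic barrier is integrated against a fixed density, and the issue is the integrability of $\|\omega\|^{-2}$. The same singularity appears below. Here, however, the measure is generated by the algorithm, the problem is nonconvex, and the dimension of $x$ matters as well as that of $\omega$.

## 2. A Class of Barrier Outer Approximations Algorithms

Throughout, $n\ge2$, $p\ge1$, $f\in C^1(\mathbb R^n)$ and $\phi\in C^2(\mathbb R^n\times\mathbb R^p)$. Smooth images of a cube, such as spheres, are covered by reparametrization. Superscripts on vectors denote components. We write

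$$\psi(x)=\max_{\omega\in\Omega}\phi(x,\omega),\qquad \Omega(x)=\{\omega\in\Omega\mid\phi(x,\omega)=0\}.$$

The following assumption is always in force.

**Assumption 1.** If $\psi(x)\le0$, then $0\notin\operatorname{co}\{\nabla_x\phi(x,\omega)\mid\omega\in\Omega(x)\}$.

**Definition.** A point $x$ is *stationary* if $\psi(x)\le0$ and there is a finite nonnegative measure $\lambda$ on $\Omega(x)$ with $\nabla f(x)+\int\nabla_x\phi(x,\omega)\,d\lambda=0$. The set of stationary points is denoted by $\Delta$.

A *barrier* is a function $B\in C^2(0,\infty)$ with $B'<0$, $B''\ge0$ and $B(0+)=\infty$. We put $b=-B'$. The function $F_i$ is defined where $\phi(x,\omega)<0$ for all $\omega\in\Omega_i$.

**Algorithm Model.**

*Parameters:* A barrier $B$; nonincreasing sequences $s_i>0$ and $\varepsilon_i\ge0$; a sequence $\beta_i\ge0$. All three sequences tend to zero.

*Data:* A finite set $\Omega_0\subset\Omega$.

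*Step 0:* Set $i=0$ and $J_0=\emptyset$.

*Step 1:* Set $\Omega_i=\Omega_0\cup\{\omega_j\mid j\in J_i\}$. Find $x_i$ in the domain of $F_i$ with $\|\nabla F_i(x_i)\|\le\beta_i$.

*Step 2:* Find an approximate maximizer $\omega_i\in\Omega$ of $\phi(x_i,\cdot)$ and set $v_i=\phi(x_i,\omega_i)$. The errors must satisfy $\psi(x_i)-v_i\to0$.

*Step 3:* Choose $J_{i+1}\subset J_i\cup\{i\}$ such that
$$\{j\le i\mid v_j>\varepsilon_j\}\subset J_{i+1}\subset\{j\le i\mid v_j>0\}.$$
Increase $i$ by one and return to Step 1.

Step 3 includes the following forms of the three constraint construction schemes in [5].

- **Scheme 1:** $J_{i+1}=\{j\le i\mid v_j>0\}$.
- **Scheme 2:** $J_{i+1}=\{j\le i\mid v_j>\varepsilon_j\}$.
- **Scheme 3:** $J_{i+1}=\{j\le i\mid v_j>\varepsilon_j-\varepsilon_i\}$.

Unlike [5], we do not allow arbitrary further points to be added to $\Omega_i$. A *bounded run* is an infinite execution of the model with $\{x_i\}$ bounded. We speak of *exact maximization* if $v_i=\psi(x_i)$ for all $i$.

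By Step 3,

$$j,k\in J_i,\ j<k\quad\Longrightarrow\quad \omega_j\in\Omega_k\ \text{ and }\ \phi(x_k,\omega_j)<0.\tag{4}$$

Since $v_k>0$ implies $\omega_k\notin\Omega_k$, the points $\omega_j$, $j\in J_i$, are distinct and lie outside $\Omega_0$. Define

$$\nu_i=|\Omega_i|=\nu_0+|J_i|,\qquad c_i=\nu_is_i,\qquad \lambda_i=s_i\sum_{\omega\in\Omega_i}b(-\phi(x_i,\omega))\,\delta_\omega ,$$

where $\delta_\omega$ is the unit mass at $\omega$. Let $|\lambda_i|$ be the total mass of $\lambda_i$. Step 1 then reads

$$\Big\|\nabla f(x_i)+\int\nabla_x\phi(x_i,\omega)\,d\lambda_i\Big\|\le\beta_i.\tag{5}$$

For a bounded run, $X$ denotes a closed ball containing the iterates, and $L>0$ bounds $\|\nabla_x\phi\|$ and $\|\nabla^2_{xx}\phi\|$ on $X\times\Omega$.

**Lemma 1.** In a bounded run:

(a) $\limsup\psi(x_i)\le0$.

(b) There is a $\Lambda>0$ such that $|\lambda_i|\le\Lambda(1+c_i)$ for all $i$.

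(c) If $c_i\to0$, then every accumulation point of $\{x_i\}$ is in $\Delta$.

*Proof.* (a) This is the argument of [5]. Suppose that $x_i\to\hat x$ along a subsequence, with $\psi(\hat x)>0$. Along it, $v_i\to\psi(\hat x)$. For large $j<k$ in the subsequence, $v_j>\varepsilon_j$ and hence $\omega_j\in\Omega_k$. Then $0>\phi(x_k,\omega_j)\ge v_j-L\|x_k-x_j\|$, which is impossible for large $j$.

(b) If $x_i\to\hat x$ along a subsequence, then for each $\eta>0$ and all large $i$ in it,

$$\lambda_i\{\omega\mid\phi(\hat x,\omega)<-2\eta\}\le c_i\,b(\eta).\tag{6}$$

If (b) is false, choose such a subsequence with $|\lambda_i|/(1+c_i)\to\infty$ and with $\lambda_i/|\lambda_i|$ converging weakly to a probability measure $\bar\lambda$. By (a) and (6), $\bar\lambda$ is carried by $\Omega(\hat x)$. By (5), $\int\nabla_x\phi(\hat x,\omega)\,d\bar\lambda=0$. This contradicts Assumption 1.

(c) By (b), the masses $|\lambda_i|$ are bounded. Given an accumulation point $\hat x$, choose a subsequence with $x_i\to\hat x$ and $\lambda_i\to\lambda$ weakly. By (a) and (6), $\lambda$ is carried by $\Omega(\hat x)$. Now pass to the limit in (5). □

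The next proposition describes the feedback mentioned in the Introduction. Its proof is a discrete form of the classical argument that a set with small covering numbers has zero capacity; compare [13, Chapter 8].

**Proposition 1.** Consider a bounded run, and let $N$ be a positive continuous function on some interval $(0,t_0]$ with

$$\int_0^{t_0}\frac{|b'(t)|}{N(t)}\,dt=\infty.\tag{7}$$

Suppose that for each $t\in(0,t_0]$, all but finitely many of the indices $j$ with $v_j>0$ can be divided into at most $N(t)$ classes, such that $\phi(x_k,\omega_j)\ge-t$ whenever $j$ and $k$ are in the same class. Then $c_i\to0$.

*Proof.* Let $m_i=|J_i|$. In view of (4) we may define

$$E_i=\sum_{j,k\in J_i,\ j<k}b(-\phi(x_k,\omega_j)).$$

For $k\in J_i$ we have $s_i\le s_k$. Hence (4) and Lemma 1(b) give, for $i\geq1$,

$$s_iE_i\le\sum_{k\in J_i}|\lambda_k|\le\Lambda m_i\big(1+\max_{k<i}c_k\big).\tag{8}$$

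For a lower bound, let $Q_i(t)$ be the number of pairs $j<k$ in $J_i$ with $-\phi(x_k,\omega_j)\le t$. Since $b$ is positive and nonincreasing,

$$E_i\ge\int_0^{t_0}Q_i(t)\,|b'(t)|\,dt.$$

Let $\ell(t)$ be the number of exceptional indices in the hypothesis. For $m_i\ge \ell(t)$, the Cauchy–Schwarz inequality applied to the sizes of the classes gives

$$2Q_i(t)\ge\frac{(m_i-\ell(t))^2}{N(t)}-m_i .$$

By Fatou's lemma and (7), $E_i/m_i^2\to\infty$ along every subsequence on which $m_i\to\infty$. Thus for each $A>0$ there is an $m_A\geq1$ such that $E_i\ge Am_i^2$ whenever $m_i\ge m_A$. Together with (8), this gives

$$c_i\le(\nu_0+m_A)s_i+\frac{\Lambda}{A}\big(1+\max_{k<i}c_k\big)\quad\text{for all } i\geq1.\tag{9}$$

With $A=2\Lambda$, induction shows that $\{c_i\}$ is bounded. Now let $i\to\infty$ in (9), and then let $A\to\infty$. □

It remains to count classes. The second half of the next proof adapts the parallel surface construction used by Dudley [14] and by Bronshtein and Ivanov [15] for convex bodies.

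**Lemma 2.** Let $X$ be a closed ball, let $\gamma\in(0,1]$, and put

$$Z_t=\{(x,\omega)\in X\times\Omega\mid 0\le\phi(x,\omega)\le\psi(x)\le t\}.$$

There are $t_0\in(0,1]$ and $C>0$ such that, for $0<t\le t_0$, the set $Z_t$ can be divided into at most $Ct^{-d/2}$ classes, with any two members $(x,\omega)$, $(x',\omega')$ of a class satisfying

$$\phi(x',\omega)\ge\min\{\phi(x,\omega),\phi(x',\omega')\}-\gamma t.\tag{10}$$

*Proof.* We give two partitions. All constants are independent of $t$.

(i) *A partition into $O(t^{-p/2})$ classes.* Let $w(\vartheta)=(\sin^2\vartheta^1,\dots,\sin^2\vartheta^p)$. This maps $\mathbb R^p$ onto $\Omega$, and maps $[0,\pi/2]^p$ onto $\Omega$ bijectively.

For $(x',w(\vartheta'))\in Z_t$, the function $g(\vartheta)=t-\phi(x',w(\vartheta))$ is nonnegative on all of $\mathbb R^p$, and its Hessian is bounded by a constant $L_1$ independent of $x'$. Therefore $\|\nabla g(\vartheta')\|^2\le2L_1g(\vartheta')\le2L_1t$. If $\|\vartheta-\vartheta'\|\le\rho\sqrt t$, Taylor's formula gives

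$$\phi(x',w(\vartheta))\ge\phi(x',w(\vartheta'))-\big(\sqrt{2L_1}\,\rho+L_1\rho^2/2\big)t.$$

For a small fixed $\rho$, a division of $[0,\pi/2]^p$ into cells of diameter at most $\rho\sqrt t$ therefore yields (10).

(ii) *A partition into $O(t^{-(n-1)/2})$ classes.* The compact sets $Z_t$ decrease to $Z_0$, on which $\nabla_x\phi\ne0$. Choose $t_0$ so that $\|\nabla_x\phi\|$ is bounded away from zero on $Z_{t_0}$. To each $(x,\omega)\in Z_t$ attach the unit vector $u=\nabla_x\phi(x,\omega)/\|\nabla_x\phi(x,\omega)\|$.

For two members of $Z_t$ we have $\phi(x',\omega)-\phi(x,\omega)\le t$. By Taylor's formula, there is a constant $M>0$ with

$$\langle u,x'-x\rangle\le M\big(t+\|x-x'\|^2\big).\tag{11}$$

Put $\eta=1/(8M)$ and $z=x+\eta u$. Using (11) in both orders, we get

$$\|z-z'\|^2\ge\tfrac12\|x-x'\|^2+\eta^2\|u-u'\|^2-\tfrac12t.\tag{12}$$

Since $\langle u,u'-u\rangle\le0$, (11) and (12) imply

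$$\langle u,z'-z\rangle\le2M\big(t+\|z-z'\|^2\big).\tag{13}$$

First divide $Z_t$ into a bounded number of groups, in each of which $\|z-z'\|\le\eta$ and all the vectors $u$ lie within $1/4$ of one unit vector $e$. Within a group, (13) in both orders gives $|\langle e,z-z'\rangle|\le\frac12\|z-z'\|+2Mt$. If $\Pi$ is the projection onto $e^\perp$, it follows that

$$\|z-z'\|\le2\|\Pi(z-z')\|+4Mt.$$

Next divide each group into $O(t^{-(n-1)/2})$ subgroups in which $\|\Pi(z-z')\|\le\sqrt t$. By (12), within a subgroup

$$\|x-x'\|+\|u-u'\|\le C_1\sqrt t.$$

Fix a member of the subgroup, with point $\bar x$ and unit vector $\bar u$. By (11), both $\langle\bar u,x-\bar x\rangle$ and $\langle u,\bar x-x\rangle$ are at most $M(1+C_1^2)t$. Also $|\langle u-\bar u,x-\bar x\rangle|\le C_1^2t$. Hence $|\langle\bar u,x-\bar x\rangle|\le C_2t$.

For fixed $\rho>0$, we can therefore divide each subgroup into a bounded number of classes in which $\|x-x'\|\le\rho\sqrt t$ and $|\langle\bar u,x-x'\rangle|\le\rho t$. In such a class, $|\langle u,x'-x\rangle|\le(1+C_1)\rho t$, and so

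$$\phi(x',\omega)\ge\phi(x,\omega)-L\big((1+C_1)\rho+\rho^2/2\big)t.$$

For small $\rho$ this implies (10). □

**Theorem 1.** Suppose that (3) holds. Then in every bounded run of the Algorithm Model, $\nu_is_i\to0$ and every accumulation point of $\{x_i\}$ is in $\Delta$.

*Proof.* Fix $t>0$. By Lemma 1(a), $(x_j,\omega_j)\in Z_t$ for all large $j$ with $v_j>0$. Lemma 2, with $\gamma=1$, supplies the classes required in Proposition 1, with $N(t)=Ct^{-d/2}$. By Tonelli's theorem and (3),

$$\int_0^{t_0}|b'(t)|\,t^{d/2}\,dt=\frac d2\int_0^{t_0}\big(b(t)-b(t_0)\big)t^{d/2-1}\,dt=\infty.$$

Hence $c_i\to0$, and Lemma 1(c) applies. □

**Corollary 1.** If $n\le3$ or $p\le2$, the conclusions of Theorem 1 hold for every barrier.

*Proof.* In this case $t^{d/2-1}\ge1$ on $(0,1]$, and $\int_0^1b=B(0+)-B(1)=\infty$. □

The parameters may be chosen during the run. An example, in the spirit of [7,8,9], is the **halving rule**: use Scheme 1 with exact maximization, and set $s_{i+1}=s_i/2$ if $x_i$ is feasible for $P_\Omega$, and $s_{i+1}=s_i$ otherwise.

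Lemma 1 and the boundedness of $\{c_i\}$ in Proposition 1 were proved without using $s_i\to0$. If the halving rule left $s_i$ eventually constant, we would have $c_i\to\infty$. Thus, when (3) holds and the iterates are bounded, the rule gives $s_i\to0$ and Theorem 1 applies.

## 3. Constraint Dropping Above the Critical Dimension

When (3) fails, the dropping threshold can be used to control $\nu_i$. The exponent in (14) below is the one known from adaptive polyhedral approximation of convex bodies [16].

**Theorem 2.** Consider a bounded run with any barrier. Suppose that, for some $\delta\in(0,1]$, we have $v_j\ge\delta\psi(x_j)$ whenever $v_j>0$. Then there is a constant $C'$ such that

$$|\{j\in J_i\mid v_j>\varepsilon\}|\le C'\varepsilon^{-d/2}\quad\text{for all } i \text{ and all }\varepsilon\in(0,1].\tag{14}$$

In particular, if Scheme 2 is used with $\varepsilon_i>0$ and

$$s_i\min\{i,\ \varepsilon_i^{-d/2}\}\to0,\tag{15}$$

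then every accumulation point of $\{x_i\}$ is in $\Delta$.

*Proof.* Apply Lemma 2 with $\gamma=\delta/2$. For $t\le t_0$, consider the indices $j\in J_i$ with $t/2<\psi(x_j)\le t$. They satisfy $v_j>\gamma t$. If two of them, $j<k$, belonged to one class, then (10) would give $\phi(x_k,\omega_j)>0$, contrary to (4). So there are at most $Ct^{-d/2}$ such indices. The sum of these bounds over $t=2^{-l}t_0>\varepsilon$ is $O(\varepsilon^{-d/2})$.

By (4), the points $x_j$ with $j\in J_i$ and $\psi(x_j)>t_0$ are at mutual distance at least $\delta t_0/L$. Their number is therefore bounded. This proves (14).

Under Scheme 2, every $j\in J_i$ has $v_j>\varepsilon_j\ge\varepsilon_i$, and $|J_i|\le i$. Hence (15) gives $c_i\to0$, and Lemma 1(c) applies. □

We now show that neither (3) nor the exponents in (15) can be improved. The choice $\varepsilon_i\equiv0$, which gives Scheme 1, is allowed in the next theorem.

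**Theorem 3.** Let $n$, $p$ and $B$ be such that the integral in (3) is finite. Let the parameters satisfy

$$\sup_i\Big(\frac1{s_{i+1}}-\frac1{s_i}\Big)<\infty,\qquad \sup_i\frac{\varepsilon_i^{d/2}}{s_i}<\infty.\tag{16}$$

Then there are a problem (1) satisfying Assumption 1, a set $\Omega_0$ and tolerances $\beta_i\to0$ for which some bounded run of Scheme 2, with exact maximization, has an accumulation point outside $\Delta$.

*Proof.* Necessarily $d\ge3$. We may take $p=d$ and $n=d+1$, since further coordinates can be added as dummy variables. Write $x=(y,z)\in\mathbb R^d\times\mathbb R$ and set

$$\phi(x,\omega)=z-R\|y-\omega\|^2,$$

with $R>0$ to be chosen. Assumption 1 holds because $\partial\phi/\partial z=1$. We construct the constraints, then the iterates, and finally $f$.

(i) *The constraints.* We use a van der Corput type sequence. Identify the digits in base $2^d$ with the vectors in $\{0,1\}^d$, the digit $0$ corresponding to the zero vector. If $k$ has digits $k_0,k_1,\dots$, starting with the least significant, put $w_k=\sum_l2^{-l-1}k_l$.

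Any $2^{dq}$ consecutive terms contain exactly one point of each half-open dyadic subcube of side $2^{-q}$. So $\{w_k\}$ is uniformly distributed in $\Omega$. If $2^{d(q-1)}\le\nu<2^{dq}$, then $w_0,\dots,w_\nu$ are distinct points of $2^{-q}\mathbb Z^d$. Their mutual distances are therefore at least $h_\nu=\frac12\nu^{-1/d}$.

By (16), there is a $\bar c>0$ such that the integers $\nu_i=\lceil\bar c/s_i\rceil$ increase by $0$ or $1$ at each step. Put $\Omega_i=\{w_k\mid k<\nu_i\}$, so that $c_i\to\bar c$. Again by (16), we can fix $R$ so that $Rh_{\nu_i}^2/2\ge\varepsilon_i$ for all $i$.

(ii) *The iterates.* If $\nu_{i+1}=\nu_i$, let $x_i=x^\circ=(0,-1)$. This point is strictly feasible, so no constraint is added.

If $\nu_{i+1}=\nu_i+1$, write $\nu=\nu_i$ and consider

$$S_i(z)=s_i\sum_{k<\nu}b\big(R\|w_\nu-w_k\|^2-z\big),\qquad z<\bar z_i=R\min_{k<\nu}\|w_\nu-w_k\|^2 .$$

The open balls of radius $h_\nu/2$ about the points $w_k$, $k<\nu$, are disjoint, and each has volume equal to a constant times $1/\nu$. On the $k$th ball, $\|\omega-w_\nu\|\le2\|w_k-w_\nu\|$. Since $b$ is nonincreasing,

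$$S_i(Rh_\nu^2/2)\le s_i\sum_{k<\nu}b\big(R\|w_\nu-w_k\|^2/2\big)\le C\,c_i\int_{\|\xi\|\le2\sqrt d}b\big(R\|\xi\|^2/8\big)\,d\xi .$$

The last integral is finite because the one in (3) is. Fix a number $\Gamma$ larger than all these bounds. Since $S_i(z)\to\infty$ as $z\uparrow\bar z_i$, there is a $z_i\in(Rh_\nu^2/2,\bar z_i)$ with $S_i(z_i)=\Gamma$.

Let $x_i=(w_\nu,z_i)$. This point strictly satisfies the constraints in $\Omega_i$. Its most violated constraint is $w_\nu$, with violation $z_i>\varepsilon_i$. So Scheme 2 produces exactly the set $\Omega_{i+1}$. Since $\{w_k\}$ is dense, $\bar z_i\to0$. Hence every point of $\Omega\times\{0\}$ is an accumulation point of $\{x_i\}$.

(iii) *The objective.* Put $q(\xi)=2R\,b(R\|\xi\|^2)\,\xi$ and

$$g(y)=-\bar c\int_\Omega B\big(R\|y-\omega\|^2\big)\,d\omega .$$

The function $-B(R\|\xi\|^2)$ is $C^1$ away from the origin, and both it and its gradient $q$ are locally integrable. Hence $g\in C^1$ and $\nabla g(y)=\bar c\int_\Omega q(y-\omega)\,d\omega$.

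By uniform distribution, the gradient at $x^\circ$ of the barrier term in $F_i$ converges to some vector $a$. Choose $f\in C^1$ with $\nabla f(x^\circ)=-a$ and with

$$f(y,z)=g(y)-\Gamma z\quad\text{near }\Omega\times[0,Rd].$$

We may also make $f$ coercive, so that the problem has a solution.

We claim that $\nabla F_i(x_i)\to0$. This is clear along the steps with $x_i=x^\circ$. At the other steps, $\partial F_i(x_i)/\partial z=S_i(z_i)-\Gamma=0$, and

$$\nabla_yF_i(x_i)=\bar c\int_\Omega q(w_\nu-\omega)\,d\omega-s_i\sum_{k<\nu}q(w_\nu-w_k).\tag{17}$$

For $r\in(0,1)$, let $\chi$ be a continuous function with values in $[0,1]$, equal to $1$ near the origin and to $0$ for $\|\xi\|\ge r$. Split $q=\chi q+(1-\chi)q$. The first part contributes to (17) at most

$$2Rr\Big(\bar c\int_{\|\xi\|\le1}b(R\|\xi\|^2)\,d\xi+\Gamma\Big)$$

in norm, because $S_i(0)\le\Gamma$. The second part is continuous, so its contribution tends to zero by uniform distribution and equicontinuity. Since $r$ is arbitrary, the claim follows. We take $\beta_i=\|\nabla F_i(x_i)\|$.

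At the accumulation point $(0,0)$, the only active index is $\omega=0$, and $\nabla_x\phi=(0,1)$ there. Every component of $\nabla g(0)$ is negative. So $(0,0)\notin\Delta$. □

**Corollary 2.** Suppose that the integral in (3) is finite. Use Scheme 2 with exact maximization, $s_i=(i+1)^{-a}$ and $\varepsilon_i=(i+1)^{-\alpha}$, where $a,\alpha>0$. Then all accumulation points of all bounded runs are stationary, for every problem, every $\Omega_0$ and all tolerances $\beta_i\to0$, if and only if

$$a>\min\{1,\ \alpha d/2\}.$$

*Proof.* This inequality is (15), and its negation is (16). □

## 4. The Logarithmic Barrier with Exact Minimization

Theorem 3 exploits the freedom left by Step 1. We now show that removing this freedom does not rescue the logarithmic barrier. In this section $B=-\log$, $f\in C^2$, and the theorems concern Scheme 1 with exact maximization.

Call $\hat x\in\Delta$ *regular* if the following three conditions hold:

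- $\Omega(\hat x)$ consists of finitely many interior points $\hat\omega_1,\dots,\hat\omega_r$ of $\Omega$, with $r\ge0$;
- the matrices $A_l=-\nabla^2_{\omega\omega}\phi(\hat x,\hat\omega_l)$ are positive definite;
- the vectors $\nabla_x\phi(\hat x,\hat\omega_l)$ are linearly independent.

Let $T$ be the orthogonal complement of these vectors, let $\hat\lambda_l\geq0$ be the multipliers, and put

$$H=\nabla^2f(\hat x)+\sum_l\hat\lambda_l\nabla^2_{xx}\phi(\hat x,\hat\omega_l),\qquad G_l=A_l^{-1/2}\,\nabla^2_{\omega x}\phi(\hat x,\hat\omega_l)\in\mathbb R^{p\times n}.$$

The usual second order conditions [17] concern the matrix $H+\sum\hat\lambda_lG_l^TG_l$ on $T$.

**Definition.** A regular point is *hidden* if there are no positive semidefinite $p\times p$ matrices $D_l$, each of trace $2$, such that

$$H+\sum_l\hat\lambda_l\,G_l^TD_lG_l\quad\text{is positive semidefinite on }T.\tag{18}$$

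For $p\le2$ one can take $D_l=(2/p)I\succeq I$, so a point satisfying the usual second order necessary condition is never hidden. For $p\ge3$, a nondegenerate minimizer can be hidden.

**Theorem 4.** Suppose that $\Delta$ is finite and consists of hidden regular points. Consider a bounded run in which each $x_i$ is a local minimizer of $F_i$. Then all accumulation points of $\{x_i\}$ are in $\Delta$ if and only if $i\,s_i\to0$.

*Proof.* Sufficiency follows from Lemma 1(c), since $\nu_i\le\nu_0+i$.

Conversely, suppose that all accumulation points are in $\Delta$. Classify the indices $j$ with $v_j>0$ by a point of $\Delta$ nearest to $x_j$. Given $t>0$, all large $j,k$ in one class satisfy $\phi(x_k,\omega_j)\ge-L\|x_k-x_j\|\ge-t$. Proposition 1 with $N$ constant gives $c_i\to0$. It now suffices to show that only finitely many iterates are feasible, since then $\nu_i/i\to1$.

Suppose not, and pass to a subsequence of feasible iterates converging to some $\hat x\in\Delta$. By the proof of Lemma 1(c) and the uniqueness of the multipliers, $\lambda_i\to\sum\hat\lambda_l\delta_{\hat\omega_l}$ weakly. By the implicit function theorem, $\phi(x_i,\cdot)$ has critical points $\omega_{l,i}\to\hat\omega_l$.

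Fix disjoint balls $V_l\subset\Omega$ centered at the $\hat\omega_l$. For $\omega\in V_l$ write

$$A_l^{1/2}(\omega-\omega_{l,i})=\tau u,\qquad \tau\ge0,\quad\|u\|=1,$$

with $u$ arbitrary if $\tau=0$. The matrices $2\int_{V_l}uu^T\,d\lambda_i$ are positive semidefinite and their traces tend to $2\hat\lambda_l$. Along a further subsequence they converge to $\hat\lambda_lD_l$, with $D_l$ positive semidefinite of trace $2$. Shrinking the $V_l$ does not change these limits.

Let $h\in T$, and let $h_i$ be its projection onto the orthogonal complement of the vectors $\nabla_x\phi(x_i,\omega_{l,i})$. By linear independence, $h_i\to h$. Since $x_i$ is a local minimizer,

$$0\le\langle h_i,\nabla^2F_i(x_i)h_i\rangle=\langle h,Hh\rangle+o(1)+\int\frac{\langle\nabla_x\phi(x_i,\omega),h_i\rangle^2}{-\phi(x_i,\omega)}\,d\lambda_i .\tag{19}$$

Fix $\eta\in(0,1)$. Feasibility gives $\phi(x_i,\omega_{l,i})\le0$. Hence, if the $V_l$ are small and $i$ is large, expansion about $\omega_{l,i}$ shows that on $V_l$

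$$-\phi(x_i,\omega)\ge\tfrac12(1-\eta)\tau^2,\qquad|\langle\nabla_x\phi(x_i,\omega),h_i\rangle|\le\tau\big(|\langle G_lh,u\rangle|+\eta\big).$$

So at the points of $\Omega_i\cap V_l$, the integrand in (19) is at most $2(|\langle G_lh,u\rangle|+\eta)^2/(1-\eta)$. Outside the $V_l$, the integrand is bounded and the mass of $\lambda_i$ tends to zero. Letting $i\to\infty$ and then $\eta\to0$, we obtain (18). This contradicts the assumption that $\hat x$ is hidden. □

For an example, let $S$ be the unit sphere in $\mathbb R^4$ and consider

$$\min\{f_0(x)\mid\langle x,u\rangle-1\le0,\ u\in S\},\qquad f_0(x)=-\tfrac12\|x\|^2+\tfrac18x^1 .\tag{20}$$

This asks for the point of the unit ball farthest from $e_1/8$. Parametrize $S$ by spherical coordinates on $[0,1]^3$, with axes chosen so that each of $\pm e_1$ has a single preimage, which is interior and at which the parametrization has rank $3$.

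Here $\Delta=\{-e_1,\ e_1,\ e_1/8\}$, the solution is $-e_1$, and $H=-I$ at all three points. The interior point is clearly hidden. At $-e_1$ and $e_1$ the multipliers are $9/8$ and $7/8$, and $G_1$ maps $T$ isometrically onto $\mathbb R^3$. Taking traces, (18) would require $2\hat\lambda_1\ge3$. So all three points are hidden, although $-e_1$ satisfies the second order sufficient condition, and Theorem 4 applies.

For this example we can describe the failure exactly. We identify constraints with points of $S$ and start from the eight vectors $\pm e_k$. Each $F_i$ then has a bounded domain and attains its minimum. Put

$$K(x,u)=-\log(1-\langle x,u\rangle),\qquad \mathcal Lg=\operatorname{tr}\big((I-xx^T)\nabla^2g\big)-2\langle x,\nabla g\rangle .$$

Up to a positive factor, $\mathcal L$ is the Laplacian of the Klein model of hyperbolic space.

**Lemma 3.** Consider the constraints in (20) with any objective $f\in C^2$. If $x_i$ is a local minimizer of $F_i$ and $\|x_i\|\le1$, then $c_i\ge-\mathcal Lf(x_i)$.

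*Proof.* With $t=\langle x,u\rangle$,

$$\mathcal LK(\cdot,u)=\frac{1-t^2}{(1-t)^2}-\frac{2t}{1-t}=1 .$$

Hence $\mathcal LF_i=\mathcal Lf+c_i$. At $x_i$, the gradient of $F_i$ vanishes, and both $\nabla^2F_i$ and $I-x_ix_i^T$ are positive semidefinite. So $\mathcal LF_i(x_i)\ge0$. □

On the closed unit ball we have

$$\mathcal Lf_0=-4+3\|x\|^2-\tfrac14x^1\le-\tfrac34 .\tag{21}$$

**Theorem 5.** Use the constraints in (20) and the eight initial vectors above, and let each $x_i$ be a global minimizer of $F_i$.

(a) Let $f=f_0$ and $s_i=1/(2i+16)$. Then the empirical distributions of the iterates converge weakly to

$$dm^*(u)=\big(1-\tfrac34u^1\big)\,d\sigma(u),$$

where $\sigma$ is the uniform probability measure on $S$. In particular, every point of $S$ is an accumulation point.

(b) Let $f=\kappa\circ f_0$, where $\kappa:\mathbb R\to(0,1/32)$ is smooth, $\kappa'>0$, and $\kappa'=1$ on the finite set $f_0(\Delta)$. This problem has the same solution and stationary points as (20). Use the halving rule with any $s_0>0$. Then infinitely many iterates are feasible, and no accumulation point of the feasible iterates is stationary.

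*Proof.* List the constraints as $u_0,u_1,\dots$ in order of appearance, the first eight being the initial ones. If $u_N$ is generated at iteration $j$, then $\nu_j=N$ and $x_j=r_Nu_N$ with $r_N>1$. If the list is infinite, Lemma 1(a) gives $r_N\to1$. Since $1-rt\le r(1-t)$ for $r\geq1$,

$$K(u_N,u_l)\le K(x_j,u_l)+\log r_N\qquad(l<N).\tag{22}$$

(a) We have $c_i\le1/2$. By Lemma 3 and (21), every iterate is infeasible. Hence $\nu_i=i+8$ and $s_i=1/(2\nu_i)$. The rest adapts the standard energy argument for weighted Leja points [18, Chapter V].

For $u\in S$, symmetry gives $\int K(u,w)\,w\,d\sigma(w)=\mu u$ for a constant $\mu$. Integrating by parts,

$$\mu=-\frac2\pi\int_{-1}^1t\sqrt{1-t^2}\,\log(1-t)\,dt=\frac2{3\pi}\int_{-1}^1(1+t)\sqrt{1-t^2}\,dt=\frac13 .$$

Consequently, for the kernel $\tilde K(u,w)=K(u,w)+\frac14(u^1+w^1)$, the integral $\int\tilde K(u,w)\,dm^*(w)$ has a finite value $V$ independent of $u\in S$.

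Let $N=i+8$. On $S$, the function $2NF_i$ differs from $\sum_{l<N}\tilde K(\cdot,u_l)$ by a constant. By (22) and global minimality, $F_i(u_N)\le\inf_SF_i+o(1)$. Bounding this infimum by the average with respect to $m^*$, we obtain

$$\sum_{l<N}\tilde K(u_N,u_l)\le NV+o(N).$$

Summation gives

$$\frac1{N^2}\sum_{k,l<N,\ k\ne l}\tilde K(u_k,u_l)\le V+o(1).$$

Let $m$ be any weak limit point of the measures $N^{-1}\sum_{l<N}\delta_{u_l}$. For each $M$, the kernel $\min\{\tilde K,M\}$ is continuous, and its diagonal terms contribute $M/N$ to the normalized double sum. Passing to the limit, and then letting $M\to\infty$, we find that $\iint\tilde K\,dm\,dm\le V$.

Since $K\ge-\log2$ on $S\times S$, it follows that $|K|$ is integrable with respect to $(m+m^*)\otimes(m+m^*)$. The signed measure $\zeta=m-m^*$ has total mass zero, so

$$\iint K\,d\zeta\,d\zeta=\iint\tilde K\,d\zeta\,d\zeta=\iint\tilde K\,dm\,dm-V\le0 .$$

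On the other hand, for $0<\rho<1$,

$$\iint K(\rho u,w)\,d\zeta(u)\,d\zeta(w)=\sum_{k\ge1}\frac{\rho^k}k\Big\|\int u^{\otimes k}\,d\zeta\Big\|^2 .$$

Since $|K(\rho u,w)|\le|K(u,w)|$, the left side tends to $\iint K\,d\zeta\,d\zeta$ as $\rho\uparrow1$. The right side is nonnegative and nondecreasing in $\rho$. Hence all moments of $\zeta$ vanish, and $m=m^*$. As $r_N\to1$ and $m^*$ has positive density, (a) follows.

(b) We first show that

$$\limsup c_i\le\tfrac12 .\tag{23}$$

If the list of constraints is finite, then $s_i$ is halved at all large $i$, and $c_i\to0$. So suppose that it is infinite.

If $u_N$ is generated at iteration $j$, then $F_j(x_j)\le F_j(0)=f(0)$. By (22) and the bound on $\kappa$,

$$\sum_{l<N}K(u_N,u_l)\le\frac1{32s_j}+N\log r_N .$$

For $8\le N<\nu_i$ we have $s_j\ge s_i$. Hence

$$\sum_{l<N<\nu_i}K(u_N,u_l)\le\frac{\nu_i}{32s_i}+o(\nu_i^2).\tag{24}$$

For a lower bound, use $-\log(1-t)\ge t+t^2/2+t^3/3$, valid for all $t<1$. For $k=1,2,3$,

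$$\sum_{l,N<\nu_i}\langle u_N,u_l\rangle^k=\Big\|\sum_{l<\nu_i}u_l^{\otimes k}\Big\|^2\ge0 .$$

For $k=2$ this is at least $\nu_i^2/4$, because $\sum u_lu_l^T$ is a $4\times4$ matrix of trace $\nu_i$. After removing the diagonal terms, we see that the left side of (24) is at least $\nu_i^2/16-\nu_i$. This proves (23).

If only finitely many iterates were feasible, $s_i$ would eventually be constant and $c_i\to\infty$, contrary to (23). So there are infinitely many. By Lemma 3 and (23), each of their accumulation points $\hat x$ satisfies $\mathcal Lf(\hat x)\ge-1/2$.

At a point of $\Delta$, however, $(I-xx^T)\nabla f_0=0$ and $\kappa'(f_0)=1$. There

$$\mathcal Lf=\kappa'(f_0)\,\mathcal Lf_0+\kappa''(f_0)\,\langle\nabla f_0,(I-xx^T)\nabla f_0\rangle=\mathcal Lf_0\le-\tfrac34 .$$

Hence $\hat x\notin\Delta$. □

**Corollary 3.** In the setting of Theorem 5(a), replace Scheme 1 by Scheme 2 with $\varepsilon_i=(i+1)^{-1/2}$, and change nothing else. Then $x_i$ converges to the solution $-e_1$.

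*Proof.* By (14), $c_i=O(i^{-1/4})$. The terms $K(x_i,u)$ are bounded below, and for fixed $x$ with $\|x\|<1$ the terms $K(x,u)$ are bounded above. So $F_i(x_i)\le F_i(x)$ gives $f_0(x_i)\le f_0(x)+O(c_i)$. By Lemma 1(a), every accumulation point is feasible, and it is therefore a solution of (20). The solution is unique and the iterates are bounded. □

## Conclusion

Barrier optimality functions violate the consistency conditions of [5]. Nevertheless, for smooth problems satisfying Assumption 1 and for bounded iterates, they can be used with any barrier parameter decreasing to zero, provided that the integral (3) diverges. For the logarithmic barrier, this covers all problems with at most three variables or with an index cube of dimension at most two.

In higher dimensions, the generated constraints can carry enough barrier weight to keep the iterates away from the stationary points. One can prevent this by reducing the parameter faster, by using a steeper barrier, or by discarding constraints with small violations. Theorem 5(a) and Corollary 3 show that constraint dropping, which was introduced to keep the subproblems small, can also turn a divergent algorithm into a convergent one.
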